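# Comparing Teams with Anomalies is Undecidable

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $\mathrm{BC}^a_m$ be the model of behaviourally correct function learning with at most $a$ anomalies and $m$ semantic mind changes. Jain, Stephan and Terwijn [9] introduced these models and left open how teams of such learners compare. We consider asymmetric teams, which are given by a finite list of members, each with its own bounds, and a list of the coalitions whose success counts. We prove that no algorithm decides whether one such team can learn every class that another can learn. This holds already for $m=0$ and a fixed bound on the number of anomalies. The proof is a reduction from the domino problem. It also shows that the lattice of classes of recursive functions, with predicates for four standard learning criteria, has an undecidable $\forall\exists$-theory.

**Keywords.** Inductive inference, team learning, anomalies, mind changes, domino problem.

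## 1 Introduction

In Gold's model of inductive inference [7], a learner reads the values of a recursive function and has to find a program for it. Much of the theory consists of comparing variants of this model. One may bound the number of mind changes, tolerate some anomalies in the program [4], or employ a team of learners of which only some have to succeed [13]. For two such criteria one then looks for a simulation showing that the first is included in the second, or for a diagonalization showing that it is not.

Jain, Stephan and Terwijn [9] added the criteria $\mathrm{BC}^a_m$, which count only those mind changes that alter the function computed. They showed that anomalies can be traded for such mind changes, and left open the full comparison of these criteria and of the teams built from them. They also observed that the team problem contains the one for $\mathrm{Ex}_0$, that is, for learning with a single guess.

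Even this special case is intricate, and the explicit results on teams with mind changes [5] or anomalies [6] concern particular ranges of the parameters. This suggests looking for a general method. Apsītis, Freivalds and Smith [2] introduced *asymmetric* teams, in which the successful coalitions form an arbitrary family of sets. Ambainis, Apsītis, Freivalds and Smith [1] used them to give an algorithm deciding whether $[r,s]\mathrm{Ex}_0\subseteq[r',s']\mathrm{Ex}_0$. One might hope that there is such an algorithm for all teams with bounded mind changes and anomalies.

We show that there is none. An instance of the problem contains no program and no class of functions. It consists of two finite families of finite sets, with numerical bounds attached to their elements. To our knowledge this is the first undecidable inclusion problem for team learning. The closest result in spirit is Kummer's theorem [10] that certain games of Lachlan [12] on recursively enumerable sets are undecidable. Our teams are asymmetric, and their members have different anomaly bounds. We do not settle the problem for the symmetric teams $[r,s]\mathrm{BC}^a_m$.

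In Section 3 we introduce rule systems, which state what a simulation has to achieve, and translate them into pairs of teams. In Section 4 we assign a rule system to every domino system. We diagonalize in Section 5 when there is no tiling, and give a simulation in Section 6 when there is a periodic one. Section 7 draws the conclusions. Viewing an inclusion as a game follows [1,11]. The device of leaving a value undefined until the opponent has committed itself comes from Case and Smith [4], and is also used in [9, Theorem 19].

## 2 Preliminaries and Notation

We write $f[n]$ for the string $f(0)\ldots f(n-1)$. A *learner* is a total recursive function mapping strings to programs or to the initial symbol "?". It $\mathrm{BC}^a_m$-*learns* $f$ if, on the prefixes of $f$, the partial function computed by its output changes at most $m$ times, and the last such function differs from $f$ at no more than $a$ arguments. An undefined value counts as a difference.

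**Definition 1** A *team* $\mathbf T$ consists of a finite set of members, a criterion $\mathrm{BC}^a_m$ for each member, and a family of nonempty sets of members, called *coalitions*. A class $\mathcal C$ of recursive functions belongs to $\mathbf T$ if learners can be assigned to the members such that every $f\in\mathcal C$ is learned by all members of some coalition, each according to its own criterion.

Thus $[r,s]\mathrm{BC}^a_m$ is the team with $s$ members of the same kind whose coalitions are the sets of size $r$. We write $\mathbf S\subseteq\mathbf T$ if every class belonging to $\mathbf S$ belongs to $\mathbf T$. Our main result is the following. Its proof is completed in Section 7.

**Theorem 2** *It is undecidable whether $\mathbf S\subseteq\mathbf T$, even for teams all of whose members have criteria $\mathrm{BC}^a_0$ with $a\le151$.*

Since $\mathrm{BC}^a_0=\mathrm{Ex}^a_0$, only the first program output by a learner matters from now on. We say that a learner *has spoken on* $\sigma$ if it outputs a program on some prefix of $\sigma$. The partial function computed by the first such program is its *hypothesis*. A learner with *allowance* $a$ *succeeds* on $f$ if it speaks on $f$ and its hypothesis differs from $f$ at no more than $a$ arguments. We call it *exact* if $a=0$.

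A *domino system* $\mathcal D=(C,H,V)$ is a finite set $C$ of tiles with relations $H,V\subseteq C\times C$. A *tiling* is a map $\theta:\mathbb Z^2\to C$ such that, for all $n$ and $t$,
$$(\theta(n,t),\theta(n+1,t))\in H\quad\text{and}\quad(\theta(n,t),\theta(n,t+1))\in V.$$
It is *periodic* if it is periodic in both coordinates. By adding a useless tile we may assume that $|C|\ge2$. By compactness, a system without a tiling fails to tile some finite square. The only external result that we need is the following strengthening of Berger's theorem [3].

**Theorem 3** (Gurevich and Koryakov [8]) *No recursive set contains all domino systems that have a periodic tiling and none of those that have no tiling.*

## 3 Rule systems

An inclusion between teams makes the same demand on the simulating team whichever coalition of the simulated team succeeds. It is convenient to let the demand depend on the coalition.

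**Definition 4** A *rule system* has finitely many *source names* and *target names*, each with an allowance, and finitely many rules
$$A\Rightarrow B_1\vee\dots\vee B_k\qquad\text{or}\qquad A\wedge\mathrm{silent}(w)\Rightarrow B_1\vee\dots\vee B_k .$$
The *premise* $A$ is a nonempty set of source names, and the *clauses* $B_i$ are nonempty sets of target names. We write these sets as conjunctions. A rule of the second form is *guarded*, and its guard $w$ is an exact source name outside $A$.

Suppose that learners are assigned to all names. A rule *holds* if, on every function on which all members of $A$ succeed and the guard (if any) never speaks, all members of some clause succeed. The system is *solvable* if for every choice of source learners there is a choice of target learners for which all rules hold.

For teams without mind changes, $\mathbf S\subseteq\mathbf T$ means exactly that the following system is solvable: there is one rule for each coalition of $\mathbf S$, and its clauses are the coalitions of $\mathbf T$.

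All our diagonalizations have the same form. Let $e$ be an index of a choice of target learners. For each source name, the construction against $e$ maintains finitely many incomparable strings beginning with $e$, called *sites*. These are the places where the name speaks. Each site carries a finite partial function, the hypothesis built so far, to which values can be added at any time. A number is *large* if it exceeds 303 and every number that has occurred in the construction.

Let $f$ be zero almost everywhere, with $f(0)=e$. To *play* a rule on $f$ is to make the following move.

- Each name in the premise that has no site on $f$ receives a site $f[m]$ with $m$ large.
- For each name in the premise we may specify finitely many arguments as *holes*. At all other arguments $x$ where its hypothesis is undefined, we give it the value $f(x)$, one argument after another.
- Meanwhile we search for an *answer*. This is a clause and a number $n$, large at the start of the search, such that each member of the clause has spoken on $f[n]$ and agrees with $f$ below $2n$ up to its allowance. When an answer is found, the move ends.

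The move is *legal* if the guard (if any) has no site on $f$, and every name in the premise would succeed on $f$ were the move to last forever.

**Definition 5** A *refutation* is an algorithm that, for every choice of target learners and whatever answers are found, makes finitely many legal moves, the last of which is never answered. It is *tame* if

(a) every function played on has at most 16 nonzero values, and

(b) whenever a guarded rule is played on $f$, there are at most two arguments where $f$ is nonzero, and every other function on which this rule is played differs from $f$ at one of them.

**Proposition 6** *A rule system that has a refutation is not solvable.*

*Proof.* On input $f[s]$, let each source learner run the refutation against $f(0)$ for $s$ steps. Once it finds one of its sites among the prefixes of its input, it outputs a program for the hypothesis at that site. For any choice $e$ of target learners, consider the last move against $e$. Its premise succeeds on the function played on, and its guard is silent. No clause succeeds, since otherwise an answer would be found. □

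We use the following observation throughout. Let a target name with allowance $a$ belong to an answer on $f$ with number $n$, and suppose that it has spoken on $f[m]$. If $f'$ extends $f[m]$ and differs from $f$ at $2a+1$ arguments below $2n$, then the hypothesis has at least $a+1$ wrong values for $f'$. We say that the name is *dead* on $f'$. It belongs to no later answer on $f'$.

The next two propositions turn rule systems into pairs of teams.

**Proposition 7** *Every rule system can be effectively transformed into one without guards, by adding only exact names. The transformation preserves solvability and the existence of a tame refutation.*

*Proof.* For each guarded rule $A\wedge\mathrm{silent}(w)\Rightarrow\Phi$, take new source names $k_1,k_2,k_3$ and target names $b_{12},b_{13},b_{23}$, where $b_{ij}=b_{ji}$. Replace the rule by
$$A\wedge k_1\wedge k_2\wedge k_3\Rightarrow\Phi\vee b_{12}\vee b_{13}\vee b_{23}$$
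and the three rules
$$w\wedge k_i\Rightarrow b_{ij}\wedge b_{il},\qquad\text{where }\{i,j,l\}=\{1,2,3\}.$$

*Solvability.* The *majority* of three partial functions outputs, at each argument, a value on which two of them agree. Once $w$ has spoken, let $k_i^w$ be the hypothesis that $k_i$ outputs when it is fed the values of $w$'s hypothesis. It is nowhere defined if there is no such output. The learner $b_{ij}$ speaks on the first input $\sigma$ on which $w$ has spoken and one of the following applies.

(i) All of $k_1,k_2,k_3$ have spoken. Then it outputs the majority of the hypotheses of $w,k_i,k_j$.

(ii) Case (i) fails, and $k_i$ or $k_j$ has spoken on a prefix of $\sigma$ that is seen within $|\sigma|$ steps to be a prefix of $w$'s hypothesis. Then it outputs the majority of $w,k_i^w,k_j^w$.

If $w$ and $k_i$ succeed on $f$, then $k_i^w=f$. So $b_{ij}$ speaks, and it computes $f$ in either case. Thus the last three rules hold.

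For the first rule, it suffices to show that some $b_{ij}$ succeeds whenever $k_1,k_2,k_3$ succeed on $f$ and $w$ speaks. All three $b_{ij}$ then speak, and any that uses (i) succeeds. If all use (ii), then at least two names $k_i,k_j$ speak on common prefixes of $f$ and $w$'s hypothesis. Hence $k_i^w=k_j^w=f$, and $b_{ij}$ succeeds.

*Refutation.* Follow the given refutation, replacing each guarded rule by the first new rule. By (b), each site of a name $k_i$ is used on only one function, so the moves remain legal. Suppose that a move on $f$ is answered by $b_{ij}$. Obtain $f'$ and $f''$ by giving $f$ the values 1 and 2 at the same large argument. Since $w$ has no site on $f$, we can legally play the rule with premise $w\wedge k_i$ on $f'$, and then the one with premise $w\wedge k_j$ on $f''$. If the first is answered, then $b_{ij}$ is dead on $f''$, and the second is not answered. □

**Proposition 8** *From a rule system without guards and with allowances at most 6, one can compute teams $\mathbf S,\mathbf T$ as in Theorem 2 such that*

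(a) *if the system is solvable, then $\mathbf S\subseteq\mathbf T$;*

(b) *if it has a tame refutation, then $\mathbf S\not\subseteq\mathbf T$.*

*Proof.* Number the rules $1,\dots,L$. On both sides add $2L$ *weak* names with allowance 29, $L$ *strong* names with allowance 75, and a name $\omega$ with allowance 151. Let $P_r$ consist of the first $r$ strong names and the first $2(L-r)$ weak names. As $r$ grows, $P_r$ has more strong names but fewer names altogether.

The team $\mathbf S$ has the coalition $A\cup P_r$ for the premise $A$ of each rule $r$. The team $\mathbf T$ has the coalition $B\cup P_r$ for each clause $B$ of each rule $r$. Both also have all coalitions $\{\omega,v\}$ with $v$ weak or strong.

For (a), let each new target name copy the corresponding source name.

For (b), follow the given refutation, playing $A\cup P_r$ in place of rule $r$. Give the weak and strong names only the value 0, so that they make at most 16 errors. If the answer has the form $B\cup P_r$, pass $B$ on to the refutation.

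Suppose that some move for rule $r$ on $f$ receives an answer of another form, with number $n$. Change $f$ to 1 on $[n,2n)$. Every member of the answer is now dead. The source name $\omega$ is unused. The weak and strong source names outside $P_r$ are undefined from $n$ on and have at most 16 wrong values. We spend these names one at a time, in *rounds*.

The round of $v$ repeats the following step. Choose a set $W$ of 151 consecutive large numbers. Let $W'$ consist of its first 13 elements if $v$ is weak, and of its first 59 if $v$ is strong. Play $\{\omega,v\}$ on the current $f$, with holes $W$ for $\omega$ and $W'$ for $v$. This is legal because $16+13=29$ and $16+59=75$. Let $\beta$ be a member of the answer with least allowance.

- If $\beta$ has not spoken on $f[\min W]$, leave $f$ unchanged.
- Otherwise, if $\beta$ has a smaller allowance than $v$, change $f$ to 1 on $W'$. Then $\beta$ is dead.
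- Otherwise, the answer is $\{\omega,\beta\}$, where $\beta$ is weak or strong with allowance at least that of $v$. Change $f$ to 1 on $W$, so that $\beta$ is dead, and end the round.

In each case, fill the holes with the new values of $f$. Thus $\omega$ never acquires a wrong value, and $v$ acquires no new one until its round ends.

Each step either kills a target name or shows that a further target name has spoken on a part of $f$ that will never change. So only finitely many steps are answered. It remains to see that we can start a round that cannot end. There are three cases for the answer that interrupted the refutation.

Case 1: It contained $\omega$. Then the target name $\omega$ is dead, and no round can end.

Case 2: It contained $P_k$ with $k>r$. We have $L-r$ strong names to spend, and at most $L-k$ of their rounds can end.

Case 3: It contained $P_k$ with $k<r$. We have $L+r$ names to spend, and at most $L+k$ rounds can end.

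In each case some move is unanswered, and Proposition 6 applies. □

## 4 Dominoes

We now define a rule system $\Sigma(\mathcal D)$ for each domino system $\mathcal D=(C,H,V)$. Throughout, $i\in\{0,1\}$, the index $j$ is taken modulo 3, and $c,d\in C$. The source names are as follows.

- The *global* names are $g_0,g_1,\ell,h$ with allowance 1, the *clocks* $p_0,p_1,p_2$ with allowance 2, and the exact *probes* $\pi_1,\dots,\pi_{28}$. The probes $\pi_\alpha$ with $\alpha\le14$ are *left* probes, and the probes $\pi_\beta$ with $\beta>14$ are *right* probes.
- The *local* names are $u,w,z,z'$, all exact.

The target names are as follows.

- The *global* names are $E_1,\dots,E_{28}$, $D_1,\dots,D_{13}$, and the names $X(\alpha,\beta,i,j,c,d)$ with $\alpha\le14<\beta$ and $(c,d)\notin H$. All are exact.
- The *local* names are the exact names $F,y_i,s_i$ and the *tokens* $q(i,j,c)$, which have allowance 6.

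Put $\mathrm{Esc}=F\vee E_1\vee\dots\vee E_{28}$ and $\mathrm{Exc}=D_1\vee\dots\vee D_{13}$. Let $Q(i,j)$ be the conjunction of all tokens $q(i,j,\cdot)$, and let $Q(i,j;c)$ be this conjunction with $q(i,j,c)$ omitted. For all values of the parameters, the rules are

$$
\begin{aligned}
(1)\quad&\text{all global source names}\wedge\mathrm{silent}(u)\Rightarrow\text{all global target names},\\
(2)\quad&z\wedge z'\wedge\mathrm{silent}(u)\Rightarrow F,\\
(3)\quad&z'\wedge u\Rightarrow F,\\
(4)\quad&w\wedge g_i\Rightarrow y_i,\\
(5)\quad&u\wedge g_i\wedge\ell\wedge\mathrm{silent}(w)\Rightarrow\mathrm{Esc}\vee y_i\vee s_i,\\
(6)\quad&u\wedge g_0\wedge g_1\wedge p_{j+1}\wedge\mathrm{silent}(w)\\
&\qquad\Rightarrow\mathrm{Esc}\vee\bigvee_{(c,d)\in V}\big[Q(i,j-1;c)\wedge Q(i,j;d)\wedge Q(i,j+1)\big],\\
(7)\quad&\pi_\alpha\wedge z\wedge w\wedge h\wedge p_j\\
&\qquad\Rightarrow\mathrm{Exc}\vee Q(i,j)\vee s_i\vee\bigvee_c\Big[q(i,j,c)\wedge\bigwedge_{\beta,d}X(\alpha,\beta,i,j,c,d)\Big],\\
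(8)\quad&\pi_\beta\wedge z\wedge w\wedge h\wedge p_j\wedge\ell\\
&\qquad\Rightarrow\mathrm{Exc}\vee Q(1-i,j)\vee\bigvee_d\Big[q(1-i,j,d)\wedge\bigwedge_{\alpha,c}X(\alpha,\beta,i,j,c,d)\Big].
\end{aligned}
$$

The conjunctions in (7) and (8) range over those names $X$ that exist.

To see the idea, consider functions that differ from a fixed function at a single argument $x$. Thanks to its allowance, one hypothesis of $g_i$ or $p_j$ serves all these functions, while the local names speak separately on each. Rule (6) makes the target display tiles on each function by holding back the corresponding tokens. A displayed tile cannot be withdrawn until its clock has caught up. Cycling through the clocks therefore produces a column of tiles.

The horizontal direction comes from holes. While $g_i$ is undefined at $x$, rules (4) and (5) force $s_i$ to keep producing values. The arguments reached during this time count as right neighbours of $x$. Since $g_i$ can keep only one hole at a time, it gives each argument at most one left neighbour. Rules (7) and (8) compare the tiles of neighbours. The remaining rules and names deal with sources that depart from this pattern.

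## 5 Diagonalization

**Theorem 9** *If $\mathcal D$ has no tiling, then $\Sigma(\mathcal D)$ has a tame refutation.*

*Proof.* Fix $K$ such that the $K\times K$ square cannot be tiled, and put $N=28+14|C|^{2K}$. We describe the moves on the assumption that each is answered, and reach a move that cannot be.

First play (1) on $f_0=e0^\infty$, and choose $x_0$ large. All global names, source and target, have spoken on $f_0[x_0]$.

*Building the columns.* For $n=0,\dots,K-1$ in turn, proceed as follows with $i=n\bmod2$. We are given an argument $x_n$ at which $g_i$ is undefined, and we keep it as a hole of $g_i$. We give $g_{1-i}$, $\ell$ and the clocks the value 0 at $x_n$, if they do not have it already. The *lines* of column $n$ are the $N$ functions obtained from $f_0$ by putting one of $2,\dots,N+1$ at $x_n$.

(a) For each line $f$ of the column, play (2) on $f$. Then play (3) on the function obtained from $f$ by putting 1 at a large argument. This makes $F$ dead on $f$. Then play on $f$ the rule (6) for $i$ and each $j$, and the rule (5) for $i$.

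(b) Choose $x_{n+1}$ large, and play (5) for $i$ once more on every line of the column.

(c) Define $g_i(x_n)=0$.

Since $g_{1-i}$ is not used in (b), it is undefined at $x_{n+1}$, as the next column requires. The moves are legal. The global hypotheses have only values of $f_0$, and so make one error on a line. The local names have separate sites for each line, and the site that $u$ receives for (3) is on no line.

Suppose that $y_i$ answers one of the moves (5), on a line $f$ and with number $m$. Then we abandon the above plan, define $g_i(x_n)=f(x_n)$, and play (4) on the function obtained from $f$ by putting 1 at $m$. The only possible error of $g_i$ is at $m$, and $y_i$ is dead. So this move is legal and unanswered. We may therefore assume that $y_i$ never answers.

Call a line *spoiled* once some $E_k$ answers a move on it. That $E_k$ is then dead on every other line, so at most 28 lines are ever spoiled. On an unspoiled line $f$ of column $n$, the name $s_i$ and all tokens $q(i,\cdot,\cdot)$ have spoken on $f[x_{n+1}]$, by (a). Moreover, $s_i$ has the value 0 at $x_{n+1}$, by (b).

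*Building the rows.* For $t=0,\dots,K-1$ in turn, let $j=t\bmod3$ and choose a set $W_t$ of 13 large numbers. On every line of every column $n$, play (6) for $i=n\bmod2$ and $j$. On an unspoiled line the answer is given by a pair $(c'_t,c_t)\in V$.

Write $f^t$ for $f$ changed to 1 on $W_t$. If $f$ is unspoiled, all tokens $q(i,j,c)$ with $c\ne c_t$ are now dead on $f^t$. Note that $p_j$ is used neither in row $t$ nor in row $t+1$. During these rows it is therefore undefined on $W_t$, as are $h,\ell,z$ and the probes. After each row, we check for the following two cases.

Case 1: $t\ge1$, and 14 unspoiled lines of some column $n$ have $c'_t\ne c_{t-1}$.

Let $i=n\bmod2$. On each of these lines $f$, every token $q(i,j-1,\cdot)$ belongs to the answer in row $t-1$ or in row $t$. So all these tokens are dead on $f^{t-1}$. Extend $h$ to agree with $f_0^{t-1}$ up to $\max W_{t-1}$. Play (8), with parameters $1-i$ and $j-1$, on the 14 functions $f^{t-1}$, using a different right probe for each. Each of $h,\ell,p_{j-1}$ makes one error, at $x_n$, and the exact names make none. Only the $D_k$ can answer, and each of them at most once. So some move is unanswered.

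Case 2: For some $n$ and $(c,d)\notin H$, there are 14 unspoiled lines in column $n$ with $c_t=c$, and 14 in column $n+1$ with $c_t=d$.

Let $i=n\bmod2$. Extend $h$ up to $\max W_t$ so that it has the value 1 at $x_{n+1}$ and otherwise agrees with $f_0^t$. For each chosen line $f$ of column $n$, play (7) for $i,j$ on $f^t$ changed to 1 at $x_{n+1}$. For each chosen line $f$ of column $n+1$, play (8) for $i,j$ on $f^t$. Use every probe once.

In the first group of moves, $h$ errs only at $x_n$, and $p_j$ only at $x_n$ and $x_{n+1}$. The name $z$ makes no error, since on these lines it was last extended before $x_{n+1}$ was chosen. In the second group, $h,\ell,p_j$ err only at $x_{n+1}$. Thus all moves are legal.

In the first group, $s_i$ is dead, and so are all tokens $q(i,j,\cdot)$ except possibly $q(i,j,c)$. Here we use that they spoke before $x_{n+1}$. In the second group, all tokens $q(1-i,j,\cdot)$ except possibly $q(1-i,j,d)$ are dead. Each $D_k$ answers at most once. If all 28 moves were answered, some $X(\alpha,\beta,i,j,c,d)$ would therefore belong to an answer in each group. But it is exact and has spoken on $f_0[x_0]$, so after the first of these answers it is dead on the second function. Hence some move is unanswered.

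Suppose finally that neither case ever occurs. By the choice of $N$, each column $n$ has 14 lines that are never spoiled and that have the same sequence of pairs $(c'_t,c_t)$. Let $\theta(n,t)$ be their common tile $c_t$. Since Case 1 never occurs, $\theta$ respects $V$. Since Case 2 never occurs, it respects $H$. This contradicts the choice of $K$.

Every function played on has at most $3+13$ nonzero values. Rule (1) is played once, and the other guarded rules only on lines. So the refutation is tame. □

## 6 Simulation

In the other direction, the source learners are arbitrary. They may speak in any order, and their hypotheses may converge at any speed.

**Theorem 10** *If $\mathcal D$ has a recursive tiling $\theta$, in particular a periodic one, then $\Sigma(\mathcal D)$ is solvable.*

*Proof.* Fix source learners. We identify a name with its hypothesis on the input under consideration, and we run all computations in stages. At a given stage, a hypothesis

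- *misses* $\sigma$ at $x<|\sigma|$ if it has not yet output the value $\sigma(x)$ at $x$;
- *accepts* $\sigma$ if the number of its misses is within its allowance;
- *contradicts* $\sigma$ if it has output a value different from $\sigma(x)$ at some $x<|\sigma|$.

Misses can disappear at later stages, but they cannot appear.

*Rules (2)–(4).* The learner $F$ waits until $u$ has spoken or both $z$ and $z'$ have spoken. If $u$ has spoken by then, it copies $u$. Otherwise it copies $z'$. This satisfies (2) and (3).

The learner $y_i$ waits for an input $\sigma$ on which $w$ has spoken, or on which $g_i$ has spoken and contradicts $\sigma$ at stage $|\sigma|$. In the first case it copies $w$. Otherwise it outputs $\sigma$ followed by the values of $g_i$, which is correct if $g_i$ succeeds. This satisfies (4). It also satisfies (5) on every function for which $g_i$ has a wrong value.

*Roots.* A *root* is a minimal string on which $u$ has spoken. It is *regular* if $w$ has not spoken on it, and $z$, $z'$ and all global source names have spoken on a proper prefix of it.

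The global target names speak on the first string $\tau$ on which all global source names have spoken, provided that $u$ has not spoken on $\tau$. If instead a root is reached before or at such a string, then $E_1$ copies $u$. The names $s_i$ and the tokens speak at regular roots. If $w$ speaks before a regular root has been reached, the tokens copy $w$.

This takes care of (5)–(8) on functions without a regular root. In (5) and (6), either $F$ or $E_1$ copies $u$. In (7) and (8), all tokens copy $w$.

From now on we fix a string $\tau$ as above, and with it the global source hypotheses. We consider only regular roots extending $\tau$. The construction is uniform in $\tau$ and in the root, so the learners can output programs for the functions that it defines.

*Horizontal coordinates.* Say that $g_i$ *covers* $y$ once it is defined at all but at most one of $0,\dots,y$. If, at the first such stage, it is undefined at some $x<y$, put
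$$\nu_{1-i}(y)=\nu_i(x)+1.$$
Otherwise put $\nu_{1-i}(y)=0$. Both $\nu_0(y)$ and $\nu_1(y)$ can be computed once $g_0$ and $g_1$ cover $y$.

At the first stage at which both $g_0$ and $g_1$ accept a root $\rho$, let $x_\rho$ be the argument where $g_0$ misses $\rho$, or 0 if there is none. Then $\nu_0(x_\rho)$ and $\nu_1(x_\rho)$ can be computed.

*Vertical coordinates.* The clock $p_j$ *passes* $x$ once $p_j$ and $g_0$ have output equal values at all but at most three of $0,\dots,x$. The first clock to pass $x$ is the *leader* at $x$, with ties broken by index. For the arguments that have a leader, define integers $T(x)$ by
$$T(0)\in\{0,1,2\},\qquad|T(x+1)-T(x)|\le1,\qquad p_{T(x)+1}\text{ is the leader at }x.$$
If $p_j$ is not the leader at $x$, let $T_j(x)$ be whichever of $T(x)-1$ and $T(x)$ is congruent to $j$ modulo 3.

Call $x$ *blocked for $j$* if some clock passes it but $p_j$ never does. These arguments form an interval. Consecutive values of $T_j$ on this interval are congruent modulo 3 and differ by at most 2. So $T_j$ has a constant value $T_j^*$ there. If some argument is blocked for both $j-1$ and $j$, its leader is $p_{j+1}$, and hence
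$$T_j^*=T_{j-1}^*+1.\tag{$*$}$$

*The local hypotheses.* Fix a root $\rho$, and let $U$ be $\rho$ followed by the values of $u$ from $|\rho|$ on. A probe *enters* $\rho$ when it accepts $\rho$. Since probes are exact, each enters at most one root.

Each $s_i$ and each token outputs a growing prefix of $U$, called its *stem*, which is initially $\rho$. As long as no probe has entered $\rho$, stems are extended to longer prefixes $\sigma$ of $U$ as follows.

- The stem of $s_i$ is extended to $\sigma$ when $g_i$ and $\ell$ accept $\sigma$ and $g_i$ does not contradict it.
- The stem of $q(i,j,c)$ is extended to $\sigma$ when $g_0$ and $g_1$ accept $\sigma$ and, for each $x<|\sigma|$, either $p_j$ has passed $x$, or another clock is the leader at $x$ and $c\ne\theta(\nu_i(x_\rho),T_j(x))$.

Once a probe enters $\rho$, the stems stop growing, and each of these hypotheses copies $z$ beyond its stem.

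*Exceptional roots.* A root $\rho$ is *exceptional* at a given stage if $g_0,g_1,\ell,h$ all accept it and there is no argument at which all four miss it. It then remains exceptional.

At most 13 roots ever become exceptional. To see this, call $x$ *disputed* unless the four hypotheses are all defined and equal at $x$ in the limit. At each disputed $x<|\rho|$, one of them misses $\rho$. So an exceptional $\rho$ has at most four disputed arguments below its length. Moreover, if $g_0$ misses $\rho$ at $x$ in the limit, then $x$ is disputed and one of $g_1,\ell,h$ has the value $\rho(x)$ there. Thus $\rho$ is a prefix of $g_0$, or of one of at most $4\cdot3$ variants of $g_0$. Each of these has at most one root as a prefix.

*The global hypotheses.* Every global target name outputs the values of each string extending $\tau$ that all probes accept and that has no proper prefix on which $u$ has spoken. This satisfies (1). In addition:

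- When $\pi_k$ enters $\rho$, the name $E_k$ outputs $\rho$ followed by the values of $u$.
- If $\rho$ is the $k$-th root found to be both exceptional and entered by a probe, then $D_k$ outputs $\rho$ followed by the values of $z$.

These instructions are compatible with the first one, since the strings used there are prefixes of every root that a probe enters.

It remains to define the names $X$. Suppose that a probe $\pi$ has entered $\rho$. Fix $i$ and $j$, and let $S$ be the longest stem of a token $q(i,j,\cdot)$ at $\rho$. Wait for a stage at which the following hold.

(I) $\pi$ accepts a string $\sigma$ of length $|S|$ that differs from $S$ in at least seven places, and $h$ and $p_j$ accept $\sigma$.

(II) If $\pi$ is a left probe, the first difference between $\sigma$ and $S$ lies within the stem of $s_i$. If it is a right probe, $\ell$ accepts $\sigma$.

(III) $\rho$ is not exceptional.

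At such a stage $S\ne\rho$, so $g_0$ and $g_1$ accept $S$, and $|S|-1$ has a leader. By (I), $p_j$ and $g_0$ have different values at no fewer than $7-2-1=4$ arguments below $|S|$. So $|S|-1$ is blocked for $j$, and we can compute $T_j^*$. At the first such stage, we say that $(\pi,i,j)$ *selects* the tile
$$\theta(\nu_i(x_\rho),T_j^*).$$
The name $X(\alpha,\beta,i,j,c,d)$ copies $\pi_\alpha$ if $(\pi_\alpha,i,j)$ selects $c$. It copies $\pi_\beta$ if $(\pi_\beta,1-i,j)$ selects $d$. Either instruction is compatible with its earlier values. Since the name exists only for $(c,d)\notin H$, the following claim shows that it never receives both.

**Claim.** *If $(\pi_\alpha,i,j)$ selects $c$ and $(\pi_\beta,1-i,j)$ selects $d$, where $\alpha\le14<\beta$, then $(c,d)\in H$.*

Let $\rho,S,\sigma$ belong to the left selection, and consider its stage. The hypotheses $g_0$ and $g_1$ accept $S$, and $h$ accepts $\sigma$. By (II), the stem of $s_i$ properly extends $\rho$, so $\ell$ accepts that stem. Thus all four accept $\rho$. By (III), they all miss $\rho$ at a common argument. They missed it there at all earlier stages too, so this argument is $x_\rho$. It uses up their allowances. Hence they agree at every other argument with the strings just mentioned.

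Let $y\ge|\rho|$ be the first difference between $\sigma$ and $S$. We obtain:

(i) $h(y)$ and $\ell(y)$ are defined and different;

(ii) $h$ and $g_0$ agree below $y$, except possibly at $x_\rho$.

When the stem of $s_i$ was extended beyond $y$, the hypothesis $g_i$ accepted it and so had covered $y$. It missed that stem at $x_\rho$ without contradicting it, so it was undefined at $x_\rho$. Therefore

(iii) $\nu_{1-i}(y)=\nu_i(x_\rho)+1$.

Now let $\rho',S',\sigma'$ belong to the right selection. Apply the same reasoning at its stage, where $\ell$ accepts $\sigma'$ by (II). At all arguments below $|S'|$ other than $x_{\rho'}$, we find that $g_0$ agrees with $S'$, and that $h$ and $\ell$ agree with $\sigma'$. The strings $S'$ and $\sigma'$ both extend $\rho'$ and differ in at least seven places. So $h$ and $g_0$ differ at no fewer than seven arguments below $|S'|$. By (ii), $y<|S'|$. By (i), it follows that $y=x_{\rho'}$.

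With $n=\nu_i(x_\rho)$, equation (iii) now gives $c=\theta(n,T_j^*)$ and $d=\theta(n+1,T_j^*)$. This proves the claim.

*Rules (5) and (6).* Suppose that the premise succeeds on $f$, that $w$ is silent, and that $f$ has a regular root $\rho$. Then $U=f$. If some probe enters $\rho$, the corresponding $E_k$ succeeds. So assume that none does.

For (5), we have already dealt with the case that $g_i$ has a wrong value. Otherwise the stem of $s_i$ grows forever, and $s_i$ succeeds.

For (6), the clock $p_{j+1}$ passes every argument. Put $n=\nu_i(x_\rho)$. For each $k$, if no argument is blocked for $k$, then all tokens $q(i,k,\cdot)$ compute $f$. Otherwise all of them do, except the one for the tile $\theta(n,T_k^*)$. Let $t=T_j^*$ if $j$ has blocked arguments, and $t=T_{j-1}^*+1$ if $j-1$ has. If both have, then almost all arguments are blocked for both, and the two values agree by $(*)$. If neither has, let $t=0$. The clause for the pair $(\theta(n,t-1),\theta(n,t))\in V$ then succeeds.

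*Rules (7) and (8).* Suppose that the premise of (7) succeeds on $f$, and that $f$ has a regular root $\rho$. Then $\pi_\alpha=z=f$, and $\pi_\alpha$ enters $\rho$. If $\rho$ ever becomes exceptional, some $D_k$ succeeds. Assume that it does not, and that neither $Q(i,j)$ nor $s_i$ succeeds.

Since $s_i$ and the tokens can err only within their stems, conditions (I)–(III) eventually hold. So $(\pi_\alpha,i,j)$ selects $c=\theta(\nu_i(x_\rho),T_j^*)$, and all names $X(\alpha,\beta,i,j,c,d)$ compute $f$.

Finally, consider the stem of $q(i,j,c)$. If it is $\rho$, the token computes $f$. Otherwise, by the choice of $c$, it contains no argument blocked for $j$, so $p_j$ passes all its arguments. On these arguments, the stem differs from $g_0$ at most once, $g_0$ from $p_j$ at most three times, and $p_j$ from $f$ at most twice. Thus the token makes at most six errors, and the clause for $c$ succeeds.

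The argument for (8) is the same with $1-i$ in place of $i$. There, (II) follows from the success of $\ell$. □

## 7 Undecidability

*Proof of Theorem 2.* Given $\mathcal D$, form $\Sigma(\mathcal D)$, remove its guards by Proposition 7, and compute teams $\mathbf S,\mathbf T$ by Proposition 8. If $\mathcal D$ has a periodic tiling, then $\mathbf S\subseteq\mathbf T$ by Theorem 10. If it has no tiling, then $\mathbf S\not\subseteq\mathbf T$ by Theorem 9. A decision procedure for inclusion would therefore contradict Theorem 3. □

**Corollary 11** *It is undecidable whether two teams have the same learning power. Furthermore, every recursively axiomatized theory that is sound for arithmetic leaves some inclusion between two specific teams undecided.*

*Proof.* Take the members of $\mathbf S$ and $\mathbf T$ to be disjoint. The team whose coalitions are the unions of a coalition of $\mathbf S$ and one of $\mathbf T$ learns exactly the classes in $\mathbf S\cap\mathbf T$. It has the same power as $\mathbf S$ if and only if $\mathbf S\subseteq\mathbf T$.

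For the second statement, note that solvability is an arithmetical property. If the theory decided every instance, a search through its proofs would decide inclusion. □

The result can also be stated without mentioning teams.

**Corollary 12** *Consider the lattice of all classes of recursive functions under union and intersection, with predicates for membership in $\mathrm{Ex}_0$, $\mathrm{Ex}^1_0$, $\mathrm{Ex}^2_0$ and $\mathrm{Ex}^6_0$. Its $\forall\exists$-theory is undecidable.*

*Proof.* A system without guards is solvable if and only if the following holds. For all classes $\mathcal C_v$, indexed by the source names and learnable with their allowances, there are classes $\mathcal C'_b$, indexed by the target names and learnable with theirs, such that
$$\bigcap_{v\in A}\mathcal C_v\subseteq\bigcup_{r=1}^k\ \bigcap_{b\in B_r}\mathcal C'_b$$
for every rule $A\Rightarrow B_1\vee\dots\vee B_k$. This follows by passing from a learner to the class on which it succeeds, and back. After its guards are removed, $\Sigma(\mathcal D)$ uses only the allowances 0, 1, 2 and 6. Now apply Propositions 6 and 7 and Theorems 3, 9 and 10. □

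We have made no attempt to minimize the constant 151, and we do not know whether it can be lowered to 1. The proof depends on having exact learners alongside learners whose hypotheses serve many functions at once. It therefore does not apply to teams whose members all have the same allowance. In particular, it remains open whether inclusion is decidable for the symmetric teams $[r,s]\mathrm{BC}^a_m$, and for asymmetric teams with semantic mind changes but no anomalies.
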